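# NUMBER OF SQUARES IN THE DIRECT NEWTON-RAPHSON APPROACH TO CALCULUS OF VARIATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a smooth Lagrangian $L(t,x,\dot x)$, $x\in\mathbb R^p$, shifted by a constant and written as a sum of $m$ squares. Discretize by Euler's scheme, and apply the Newton iterations with the Moore–Penrose inverse to the residuals. We ask how large $m$ must be for one representation to serve all fine meshes and all boundary values near those of a given extremal, which satisfies the strengthened Legendre and Jacobi conditions. Any prescribed positive linear rate is attained with $p+1$ squares, and in general not with $p$. Suppose further that $L$ is analytic and generic, with positive definite Hessian in $(x,\dot x)$ along the extremal. Then superlinear convergence requires exactly $2p^2+p+1$ smooth squares, but exactly $2p+2$ squares of class $C^1$. Such convergence is always quadratic, uniformly in the mesh. The assumption on the Hessian can be dropped if null Lagrangians are allowed in place of the constant.

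*Mathematics Subject Classification.* Primary 65H10, 49M15; Secondary 53C42, 12H05.

*Key words and phrases.* Newton-Raphson methods, sums of squares, isometric immersions, differential algebra.

## 1. Introduction

An overdetermined system $\mathbf f(\mathbf x)=\mathbf 0$ can be treated by the Newton (or Gauss–Newton) iterations

$$\mathbf x^{k+1}:=\mathbf x^k-(D\mathbf f(\mathbf x^k))^\dagger\,\mathbf f(\mathbf x^k),\tag{1}$$

where $\dagger$ denotes the Moore–Penrose inverse, see [1]. Levin, Nediak and Ben-Israel [2] apply (1) to the problem

$$\int_0^1L(t,x,\dot x)\,dt\ \to\ \min,\qquad x(0)=x_0,\quad x(1)=x_1,\tag{2}$$

with $x\in\mathbb R^p$. They choose a constant $\theta$ and a map $F$ into $\mathbb R^m$ such that

$$L+\theta=|F|^2,\tag{3}$$

replace $\dot x$ by differences, and use the values of $F$ on the grid as residuals.

The representation (3) is far from unique. It has no effect on the discrete solutions, but it determines the iteration. In [2, Example 4] the method fails with one square and succeeds with two. Moreover, the residuals need not vanish at the solution, so the quadratic rate quoted in [2] cannot be expected of an arbitrary representation, see [3]. *How many squares does the method need?*

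In this paper we answer the question near an extremal satisfying the strengthened Legendre and Jacobi conditions. As in [2], $F$ does not depend on the mesh. We require it to work for all fine meshes and all nearby boundary values.

| Required convergence | Class of $F$ | Least $m$ for generic $L$ | Further assumptions |
|---|---|---|---|
| linear, with arbitrarily small positive factor | $C^1$ or $C^\infty$ | $p+1$ | none |
| superlinear | $C^1$ | $2p+2$ | convexity |
| superlinear | $C^\infty$ or analytic | $2p^2+p+1$ | convexity, $L$ analytic |

Convexity here means that the Hessian of $L$ in $(x,\dot x)$ is positive definite along the extremal. It is removed in § 6 by adding a null Lagrangian. For $p=3$ the three numbers are 4, 8 and 22.

The closest work known to us is by Ratliff, Toussaint, Bohg and Schaal [4]. For a class of trajectory functionals they show that scaled blocks of the Hessian and of the Gauss–Newton matrix have the same limit as the mesh is refined. They also invoke Nash's theorem to write a kinetic energy as a squared velocity. Nash's theorem is applied to Hessian metrics in [5], to realize mirror descent as a reparametrized gradient flow. Neither paper determines the least number of residuals.

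We show that superlinear convergence forces $F/|F|$ to be an isometric immersion into a sphere, for a metric built from $L$ in $n=2p$ variables. The upper bounds then come from the constructions of Nash and Kuiper [6, 7, 8] and of Janet and Cartan [9, 10].

The main point is the smooth lower bound. The usual count showing that the Janet dimension $n(n+1)/2$ is necessary does not apply, because our metrics, like Hessian metrics [11], depend on a single function. Indeed, if differences of squares were allowed, $2n+2$ smooth terms would always solve the same equations (§ 4). We prove that sums of squares nevertheless need the full dimension. The proof combines the symbol of the linearized isometric system, familiar from [12], with real differential algebra.

## 2. Discretization Scheme

Put $n=2p$ and $w=(x,v)\in\mathbb R^n$, where $v$ stands for $\dot x$. Subscripts on $L$, $\Lambda$ and $F$ denote partial derivatives in $w$, and $\nabla^2L$ is the Hessian in $w$. Fix an extremal $y$, put $\bar w=(y,\dot y)$, and define the tubes

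$$U_\epsilon=\{(t,w):0\le t\le1,\ |w-\bar w(t)|<\epsilon\}.$$

Throughout, $L$ is $C^\infty$ near the closure of some tube. We use two conditions, the second of which implies the first.

**(P1) Regularity:** $L_{vv}\succ0$ along $y$, and no point of $(0,1]$ is conjugate to $0$.

**(P2) Convexity:** $\nabla^2L\succ0$ along $y$.

**Definition 1.** *A representation with $m$ squares is a $C^1$ map $F:U_\epsilon\to\mathbb R^m$ that satisfies (3), for some $\epsilon>0$ and some constant $\theta$.*

Let $h=1/N$ and $t_k=kh$. For $Z=(z_0,\dots,z_N)$ put $\dot z_k=(z_{k+1}-z_k)/h$ and $\hat z_k=(z_k,\dot z_k)$, where $0\le k<N$. Call $Z$ *$\epsilon$-close* if every $(t_k,\hat z_k)$ lies in $U_\epsilon$. A *variation* is a sequence $\xi$ with $\xi_0=\xi_N=0$. We use the norms

$$\|\xi\|_\infty=\max_k|\hat\xi_k|,\qquad \|\xi\|_2^2=h\sum_k|\hat\xi_k|^2 .$$

The discrete functional and the residuals are

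$$J(Z)=\frac h2\sum_kL(t_k,\hat z_k),\qquad \mathbf f(Z)=\sqrt h\,\big(F(t_k,\hat z_k)\big)_k .$$

Their derivatives are taken with respect to $z_1,\dots,z_{N-1}$, so that $\nabla J=D\mathbf f^T\mathbf f$. With $g=(F_i\cdot F_j)_{i,j\le n}$, the matrices $H=\nabla^2J$ and $G=D\mathbf f^TD\mathbf f$ are given by

$$H[\xi,\zeta]=h\sum_k\tfrac12\nabla^2L(t_k,\hat z_k)[\hat\xi_k,\hat\zeta_k],\qquad G[\xi,\zeta]=h\sum_kg(t_k,\hat z_k)[\hat\xi_k,\hat\zeta_k].\tag{4}$$

One step of (1) is the map $T(Z)=Z-G(Z)^\dagger\nabla J(Z)$.

By the classical completion of the square [13, Ch. 5], (P1) provides a symmetric matrix $S(t)$ and a $p\times n$ matrix $A(t)=(A',A'')$, with $A''$ invertible, such that

$$\tfrac12\nabla^2L(t,\bar w(t))[(a,b),(a,b)]+a^T\dot Sa+2a^TSb=|A'a+A''b|^2 .\tag{5}$$

Here $S$ solves a Riccati equation. Thus $S$ and $A$ are smooth on $[0,1]$, and analytic if $L$ is.

The next two lemmas are of a standard kind, cf. [14].

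**Lemma 1.** *Assume (P1). There are positive $\epsilon,c,C,N_0$ such that, for $N\ge N_0$ and every $\epsilon$-close $Z$:*

*(a) $H(Z)[\xi,\xi]\ge c\|\xi\|_2^2$ for all variations $\xi$;*

*(b) if a variation $\zeta$ satisfies $H(Z)[\zeta,\xi]=h\sum q_k\cdot\hat\xi_k$ for all variations $\xi$, then $\|\zeta\|_\infty\le C\max|q_k|$.*

*Proof.* Put $G_0[\xi,\xi]=h\sum|A(t_k)\hat\xi_k|^2$. The increments of $\xi_k^TS(t_k)\xi_k$ sum to zero, so (5) and Taylor's formula give

$$H(Z)[\xi,\xi]=G_0[\xi,\xi]+O(\epsilon+h)\|\xi\|_2^2 .\tag{6}$$

Since $\xi_0=0$ and $\dot\xi_k=(A'')^{-1}(A\hat\xi_k-A'\xi_k)$, the discrete Gronwall inequality gives $G_0[\xi,\xi]\ge2c\|\xi\|_2^2$. This proves (a).

For (b), let $R=\max|q_k|$. Taking $\xi=\zeta$ gives $\max|\zeta_k|\le\|\zeta\|_2\le R/c$. Put

$$(\alpha_k,\beta_k)=\tfrac12\nabla^2L(t_k,\hat z_k)\hat\zeta_k-q_k .$$

The hypothesis says that $\beta_k-\beta_{k-1}=h\alpha_k$. Both $h\sum|\alpha_k|$ and $h\sum|\beta_k|$ are $O(R)$, and hence so is $\max|\beta_k|$. As $L_{vv}$ is invertible, $\max|\dot\zeta_k|=O(R)$. □

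**Lemma 2.** *Assume (P1), and let $\epsilon>0$. There is $\eta>0$ such that, for all large $N$:*

*(a) for all boundary values within $\eta$ of those of $y$, $J$ has an $\epsilon$-close stationary point;*

*(b) whenever $k<N$ and $(t_k,w)\in U_\eta$, some $\epsilon$-close $Z$ with $\hat z_k=w$ is stationary for its own boundary values. Its consecutive $\hat z_j$ differ by $O(h)$.*

*Proof.* (a) Let $Z^0$ sample $y$ plus the affine function that corrects the boundary values. Summation by parts and the Euler–Lagrange equation give $\nabla J(Z^0)\cdot\xi=h\sum q_k\cdot\hat\xi_k$ with $q_k=O(\eta+h)$. By Lemma 1(b), the map $Z\mapsto Z-H(Z^0)^{-1}\nabla J(Z)$ is a contraction of a $\|\cdot\|_\infty$-ball of radius $O(\eta+h)$ about $Z^0$.

(b) Stationarity is the recursion

$$z_{j+1}=z_j+h\dot z_j,\qquad L_v(t_{j+1},\hat z_{j+1})=L_v(t_j,\hat z_j)+hL_x(t_{j+1},\hat z_{j+1}).$$

By (P1), $(x,L_v)$ are coordinates in a tube. In them the recursion is the symplectic Euler scheme for Hamilton's equations. For small $h$, each step can be solved forwards and backwards by contraction, and the scheme is consistent with a Lipschitz increment. Start it from $w$ at index $k$. By Gronwall's inequality it stays within $O(\eta+h)$ of $\bar w$. □

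**Definition 2.** *Assume (P1). At a stationary point $Z^*$ with $H=H(Z^*)\succ0$, put $|\xi|_H^2=H[\xi,\xi]$ and*

$$\rho(Z^*)=\limsup_{Z\to Z^*}\frac{|T(Z)-Z^*|_H}{|Z-Z^*|_H},$$

*where $Z$ has the boundary values of $Z^*$. A representation has rate $\rho$ if there are $\epsilon$ and $N_0$ such that $\rho(Z^*)\le\rho$ for all $N\ge N_0$ and all $\epsilon$-close stationary points, whatever their boundary values. It is superlinear if it has rate $0$.*

## 3. Convergence of the Newton Method for a Given Representation

The following criterion is classical when $D\mathbf f$ has full column rank, see [3].

**Lemma 3.** *Let $Z^*$ be stationary with $H(Z^*)\succ0$, and let $0\le\rho<\infty$. Then $\rho(Z^*)\le\rho$ if and only if, at $Z^*$,*

$$(1-\rho)G\preceq H\preceq(1+\rho)G .\tag{7}$$

*Proof.* Since $\nabla J$ lies in the range of $G$, we have $G(Z)(Z-T(Z))=\nabla J(Z)$. Suppose $\rho(Z^*)<\infty$. Put $Z=Z^*+s\xi$, divide by $s$, and let $s\to0$ along a sequence for which $(Z-T(Z))/s$ converges. We find that every $H\xi$ lies in the range of $G(Z^*)$, so $G(Z^*)$ is invertible. Condition (7) also implies this.

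When $G(Z^*)$ is invertible, $T$ is differentiable at $Z^*$ with derivative $I-G^{-1}H$. This matrix is self-adjoint for $|\cdot|_H$, so $\rho(Z^*)$ is its spectral radius. □

**Theorem 1** (Linear Convergence). *Assume (P1), and put $\kappa=L_v^TL_{vv}^{-1}L_v$.*

*(a) For every $\rho>0$, some $C^\infty$ representation with $p+1$ squares has rate $\rho$.*

*(b) If a representation with $m\le p$ squares has rate $\rho$, then $m=p$ and*

$$|2(L+\theta)-\kappa|\le\rho\,\kappa\quad\text{along }y .\tag{8}$$

*Hence the rates attainable with $p$ squares are bounded away from $0$, unless $\kappa-2L$ is constant along $y$.*

*Proof.* (a) For large $\theta$ take

$$F=\Big(A(t)w,\ \sqrt{L+\theta-|A(t)w|^2}\Big).$$

Then $g=A^TA+O(1/\theta)$, so $G[\xi,\xi]=G_0[\xi,\xi]+O(1/\theta)\|\xi\|_2^2$. Comparison with (6) gives (7) once $1/\theta$, $\epsilon$ and $h$ are small.

(b) Use Lemma 2(b) with $w=\bar w(t_k)$, and apply (7) to variations supported at the node $k$. Multiplying by $h$, and letting $h\to0$ and $t_k\to t$, we obtain

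$$(1-\rho)g_{vv}\preceq\tfrac12L_{vv}\preceq(1+\rho)g_{vv}\quad\text{along }y,$$

where $g_{vv}=F_v^TF_v$. Therefore $m=p$ and $F_v$ is invertible. From $F_v^TF=\frac12L_v$ we get $L+\theta=\frac14L_v^Tg_{vv}^{-1}L_v$, and (8) follows. □

**Theorem 2** (Superlinear Convergence). *Assume (P1). A representation is superlinear if and only if, in some tube,*

$$F_i\cdot F_j=\tfrac12L_{ij},\qquad i,j=1,\dots,n .\tag{9}$$

*In that case there are $\epsilon,C,N_0$ such that*

$$\|T(Z)-Z^*\|_\infty\le C\|Z-Z^*\|_\infty^2\tag{10}$$

*for all $N\ge N_0$, all $\epsilon$-close stationary $Z^*$, and all $\epsilon$-close $Z$ with the same boundary values.*

*Proof.* For sufficiency, (9) gives $G=H$. By Taylor's formula,

$$H(Z)[T(Z)-Z^*,\xi]=H(Z)[Z-Z^*,\xi]-(\nabla J(Z)-\nabla J(Z^*))\cdot\xi=h\sum q_k\cdot\hat\xi_k,$$

with $q_k=O(|\hat z_k-\hat z_k^*|^2)$. Lemma 1(b) yields (10).

For necessity, put $E=g-\frac12\nabla^2L$. By Lemma 3, $G=H$ at all $\epsilon$-close stationary points when $N$ is large. Let $(t_k,w)\in U_\eta$ with $1\le k\le N-2$, and take the stationary point of Lemma 2(b).

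Let $\xi$ be supported at the node $k$ with value $a$, and $\zeta$ at the node $k+1$ with value $b$. Only the $k$th term of (4) contributes to $(G-H)[\xi,\zeta]$, and there $\hat\xi_k=(a,-a/h)$ and $\hat\zeta_k=(0,b/h)$. Hence

$$E_{vv}(t_k,w)=h\,E_{xv}(t_k,w).$$

Letting $h\to0$ gives $E_{vv}=0$ on $U_\eta$, by continuity. The same equation now gives $E_{xv}=0$ at all these grid points, and therefore on $U_\eta$.

Finally, if $(t_k,w)\in U_{\eta/2}$ and $N$ is large, then $(t_{k-1},\hat z_{k-1})\in U_\eta$. Thus $0=(G-H)[\xi,\xi]=hE_{xx}(t_k,w)[a,a]$, and $E=0$ on $U_{\eta/2}$. □

## 4. Solution of the Equations for the Squares

In this section $n\ge2$ is arbitrary. By Theorem 2, with $\Lambda=L+\theta$, we have to study the system

$$|F|^2=\Lambda,\qquad F_i\cdot F_j=\tfrac12\Lambda_{ij}.\tag{11}$$

It prescribes the Gram matrix of $F,F_1,\dots,F_n$ to be

$$\Gamma=\begin{pmatrix}\Lambda&\frac12\nabla\Lambda^T\\ \frac12\nabla\Lambda&\frac12\nabla^2\Lambda\end{pmatrix}.\tag{12}$$

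For $F\in C^2$, differentiation of (11) also gives

$$F\cdot F_{ij}=0,\qquad F_l\cdot F_{ij}=\tfrac14\Lambda_{ijl}.\tag{13}$$

Where $\Lambda>0$, write $F=\sqrt\Lambda\,u$. Then (11) is equivalent to

$$|u|=1,\qquad u_i\cdot u_j=\gamma_{ij}:=(\sqrt\Lambda)_{ij}/\sqrt\Lambda .\tag{14}$$

The form $\gamma$ is positive definite exactly when $\Gamma$ is.

Observe that, for the indefinite form $(a,b)\mapsto a\cdot b$ on $\mathbb R^{n+1}\times\mathbb R^{n+1}$, the analogue of (11) is always solved by

$$a=(1,w),\qquad b=\big(\Lambda-\tfrac12w\cdot\nabla\Lambda,\ \tfrac12\nabla\Lambda\big).$$

A quadratic lower bound must therefore use positivity.

A field is *real* if no nontrivial sum of squares in it vanishes. Below, a *differential field* contains $\mathbb R$ and has $n$ commuting derivations $\partial_i$ that vanish on $\mathbb R$. An element is *differentially transcendental* if all its derivatives, including itself, are algebraically independent over $\mathbb R$.

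**Lemma 4.** *Let $K$ be a real differential field, and let $F\in K^m$ satisfy $F\cdot F_{ij}=0$ for all $i,j$. If some real polynomial $\psi$ in $F$ and its derivatives is differentially transcendental, then $m\ge n(n+1)/2+1$.*

*Proof.* We first construct a linearization. The ring $\mathcal R=K[\partial_1,\dots,\partial_n]$ of linear differential operators is a Noetherian domain, so it has a skew field of fractions $\mathcal D$, see [15, Chs. 1, 2]. Order and principal symbol extend to $\mathcal D$ by

$$\operatorname{ord}(P_1^{-1}P_2)=\operatorname{ord}P_2-\operatorname{ord}P_1,\qquad \sigma(P_1^{-1}P_2)=\sigma(P_2)/\sigma(P_1)\in K(\tau_1,\dots,\tau_n).$$

For $P$ of order at most $d$, let $\sigma_d(P)$ be its symbol if the order equals $d$, and $0$ otherwise. Then $\sigma_d$ is additive, $\sigma_{d+e}(PP')=\sigma_d(P)\sigma_e(P')$, and $\sigma_1(\partial_i)=\tau_i$.

The space $\Omega$ of Kähler differentials of $K$ over $\mathbb R$ is a left $\mathcal R$-module under $\partial_i(a\,db)=(\partial_ia)\,db+a\,d(\partial_ib)$, see [16]. Algebraically independent elements have linearly independent differentials, so no nonzero operator annihilates $d\psi$. Hence $1\otimes d\psi\ne0$ in the $\mathcal D$-vector space $\mathcal D\otimes_{\mathcal R}\Omega$. Choose a $\mathcal D$-linear functional equal to $1$ on this element, and compose it with $a\mapsto1\otimes da$. We obtain an additive map $\delta:K\to\mathcal D$ such that

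$$\delta(ab)=a\,\delta b+b\,\delta a,\qquad \delta(\partial_ia)=\partial_i\,\delta a,\qquad \delta\mathbb R=0,\qquad \delta\psi=1 .$$

Put $W=\delta F\in\mathcal D^m$. Then $W\neq0$, since otherwise $\delta\psi=0$. Let $d$ be the largest order of an entry of $W$, and put $\omega(\tau)=\sigma_d(W)\ne0$. In the dot products below, coefficients from $K$ stand on the left.

We next compute the products of $\omega$ with the derivatives of $F$. Applying $\delta$ to the equations gives $F\cdot\partial_i\partial_jW+F_{ij}\cdot W=0$. Put

$$\phi=F\cdot W,\qquad Y_i=F_i\cdot W-\tfrac12\partial_i\phi .$$

Leibniz's rule gives

$$\partial_i\partial_j\phi=F_i\cdot\partial_jW+F_j\cdot\partial_iW=\partial_j(F_i\cdot W)+\partial_i(F_j\cdot W)-2F_{ij}\cdot W,$$

that is,

$$\partial_jY_i+\partial_iY_j=2F_{ij}\cdot W .\tag{15}$$

The case $i=j$ shows that $Y_i$ has order at most $d-1$. By the definition of $Y_i$, so does $\phi$. Taking symbols of order $d$, we get

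$$F\cdot\omega=0,\qquad 2F_i\cdot\omega=\tau_i\sigma_{d-1}(\phi),\qquad 2F_{ij}\cdot\omega=\tau_j\sigma_{d-1}(Y_i)+\tau_i\sigma_{d-1}(Y_j).\tag{16}$$

Choose $\tau^0\in\mathbb Q^n\setminus\{0\}$ at which all these rational functions are defined and $\omega^0:=\omega(\tau^0)\neq0$. Since $K$ is real,

$$\omega^0\cdot\omega^0\ne0 .\tag{17}$$

Let $\partial'_1,\dots,\partial'_{n-1}$ be independent rational combinations of the $\partial_i$ whose symbols vanish at $\tau^0$. By (16), $\omega^0$ is orthogonal to the $n(n+1)/2$ vectors

$$\partial'^{\alpha}F,\qquad|\alpha|\le2 .\tag{18}$$

We claim that these vectors are linearly independent over $K$. Otherwise $PF=0$ for a nonzero operator $P=\sum_{|\alpha|\le2}c_\alpha\partial'^\alpha$. Applying $\delta$ gives

$$PW+\sum_\alpha(\partial'^\alpha F)\,\delta c_\alpha=0 .$$

The product with $\omega^0$ removes the sum, leaving $\omega^0\cdot PW=0$. The symbol of order $d+\operatorname{ord}P$ of this identity is

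$$\sigma(P)(\tau)\;\big(\omega^0\cdot\omega(\tau)\big)=0 .$$

The first factor is a nonzero polynomial. The second is a nonzero rational function, by (17). This contradiction proves the claim.

By (17) again, $\omega^0$ is not in the span of (18). Thus $K^m$ contains $n(n+1)/2+1$ independent vectors. □

**Lemma 5.** *There are an integer $r\ge2$ and a nonzero real polynomial $Q$ in finitely many derivatives of one function, both depending only on $n$, with the following property. Let $\Lambda$ be $C^\infty$, and let $F$ solve (11) on an open subset of $\mathbb R^n$. Then $Q(\Lambda_{nn})\equiv0$ in each of the cases:*

*(a) $F\in C^r$ and $m\le n(n+1)/2$;*

*(b) $F\in C^1$ and $m\le n+1$.*

*Proof.* (a) Appending zero components, assume $m=n(n+1)/2$. Let $\mathcal A$ be the real polynomial ring whose indeterminates are the components of $F$ and all their derivatives. Let $\mathcal I$ be the ideal generated by all derivatives of the polynomials $F\cdot F_{ij}$. Put $\psi=\partial_n^2|F|^2$, and let $\Sigma$ be the multiplicative set of the elements $Q(\psi)$, $Q\ne0$.

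We use the following fact [17, Theorem 4.3.7]: a commutative ring in which $-1$ is not a sum of squares has a homomorphism into a real closed field. Suppose that $\Sigma^{-1}(\mathcal A/\mathcal I)$ has such a homomorphism $\chi$, into a field $\Bbbk$. The Taylor map

$$a\mapsto\sum_\alpha\chi(\partial^\alpha a)\,w^\alpha/\alpha!$$

is a homomorphism $\mathcal A\to\Bbbk[[w]]$ commuting with the derivations. It annihilates $\mathcal I$, and it annihilates no element of $\Sigma$. The fraction field of $\Bbbk[[w]]$ is real, as one sees from terms of lowest degree. The image of $F$ therefore contradicts Lemma 4.

So $-1$ is a sum of squares in $\Sigma^{-1}(\mathcal A/\mathcal I)$. Clearing denominators gives

$$Q_1(\psi)^2+\sum_l a_l^2\in\mathcal I\tag{19}$$

for some $Q_1\ne0$ and $a_l\in\mathcal A$. This membership is an identity involving derivatives up to some finite order $r$. Evaluating it on a real $C^r$ solution, and using (13), gives $Q_1(\Lambda_{nn})=0$.

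(b) On the open set where $\det\Gamma\ne0$ we must have $m=n+1$. By (14), $u$ is then a $C^1$ local isometry from the smooth metric $\gamma$ to the unit sphere. Such a map takes geodesics to geodesics, so it is linear in normal coordinates and hence smooth. Since $n+1\le n(n+1)/2$, part (a) gives $Q_1(\Lambda_{nn})=0$ on this set.

On the interior of its complement, $\Lambda$ satisfies the nontrivial algebraic differential equation $\det\Gamma=0$. In any differential field, the derivatives of a differentially algebraic element are differentially algebraic [18, Ch. II]. Repeat the proof of (a) for the single unknown $\Lambda$ and this equation, with $\psi=\Lambda_{nn}$ and with this fact in place of Lemma 4. It gives a polynomial $Q_2\neq0$, depending only on $n$, with $Q_2(\Lambda_{nn})=0$ there.

The union of the two open sets is dense, so $Q=Q_1Q_2$ has the required property. □

The next lemma adapts Janet's induction [9] to (11), with a parameter $t$.

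**Lemma 6.** *Let $\Lambda(t,w)$ be analytic near $[0,1]\times\{0\}$, with $\Gamma\succ0$ there. Then (11) has an analytic solution $F(t,w)$ near $[0,1]\times\{0\}$ with $m=n(n+1)/2+1$.*

*Proof.* We construct $F$ on $\{w_{k+1}=\dots=w_n=0\}$ for $k=0,\dots,n$, so that (11) holds for indices at most $k$. The indices $a,b,c,d$ range over $1,\dots,k$.

Let $\Gamma_k$ be the formal Gram matrix of $F,F_1,\dots,F_n$ and the $F_{ab}$, $a\le b$. Its entries $F_{ab}\cdot F_{cd}$ are computed from the map already constructed, and all other entries are given by (12)–(13). For $k<n$ we also require $\Gamma_k\succ0$ at $w=0$. To start, take $F=(\sqrt\Lambda,0,\dots,0)$, for which $\Gamma_0=\Gamma$.

Suppose stage $k<n$ is complete, and put $s=k+1$. The $\binom{k+2}2\le m-1$ vectors $F,F_a,F_{ab}$ are independent. Their orthogonal complement has an analytic orthonormal frame $e_0,e_1,\dots$ near $[0,1]\times\{0\}$. To obtain one, approximate a continuous frame along the interval by polynomials, project, and orthonormalize.

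We need an initial velocity $F_s=\nu$ satisfying

$$F\cdot\nu=\tfrac12\Lambda_s,\quad F_a\cdot\nu=\tfrac12\Lambda_{as},\quad F_{ab}\cdot\nu=\tfrac14\Lambda_{abs},\quad|\nu|^2=\tfrac12\Lambda_{ss}.\tag{20}$$

Let $\nu^0$ be the solution of the linear conditions that lies in the span of $F,F_a,F_{ab}$. The number $\mu^2=\frac12\Lambda_{ss}-|\nu^0|^2$ is a Schur complement in a principal submatrix of $\Gamma_k$, so it is positive. If $s=n$, take $\nu=\nu^0+\mu e_0$. If $s<n$, the frame has at least $k+2$ members, and we take

$$\nu=\nu^0+\mu\,\frac{e_0+\lambda\sum_a w_ae_a}{\sqrt{1+\lambda^2\sum_a w_a^2}},$$

with a constant $\lambda$ chosen below. In both cases $F,F_a,F_{ab},\nu$ are independent.

Extend $F$ in the variable $w_s$ by the equations

$$F\cdot F_{ss}=0,\quad F_a\cdot F_{ss}=\tfrac14\Lambda_{ass},\quad F_s\cdot F_{ss}=\tfrac14\Lambda_{sss},\quad F_{ab}\cdot F_{ss}=F_{as}\cdot F_{bs}.\tag{21}$$

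They determine the component of $F_{ss}$ in the span of $F,F_a,F_s,F_{ab}$. Let the remaining component be $\lambda'$ times the projection of an analytic vector $e^*(t)$ on the orthogonal complement, with $\lambda'=0$ if $s=n$. This is a Cauchy–Kovalevskaya system. Its local analytic solutions glue along $[0,1]$ by uniqueness.

To verify (11), put $E^0=|F|^2-\Lambda$ and $E_{ij}=F_i\cdot F_j-\frac12\Lambda_{ij}$. By the induction hypothesis and (20), the functions $E^0$, $\partial_sE^0$, $E_{ab}$, $E_{as}$, $E_{ss}$ vanish on $w_s=0$. So does

$$\partial_sE_{ab}=\partial_a(F_b\cdot\nu)+\partial_b(F_a\cdot\nu)-2F_{ab}\cdot\nu-\tfrac12\Lambda_{abs}.$$

Equations (21) give

$$\partial_sE_{ss}=0,\qquad\partial_s^2E^0=2E_{ss},\qquad\partial_sE_{as}=\tfrac12\partial_aE_{ss},$$

$$\partial_s^2E_{ab}=\partial_s\partial_aE_{bs}+\partial_s\partial_bE_{as}-\partial_a\partial_bE_{ss}.$$

Hence all these errors vanish identically.

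It remains to arrange $\Gamma_s\succ0$ at $w=0$ when $s<n$. There $F_{as}=\partial_a\nu$ equals $\lambda\mu e_a$ plus a vector independent of $\lambda$. Border $\Gamma_k$ by the rows and columns of the $F_{as}$. The new diagonal block is $\lambda^2\mu^2I+O(\lambda)$, and the other new entries do not depend on $\lambda$. For large $\lambda$ the bordered matrix is thus positive definite for all $t\in[0,1]$.

Differentiating (20) shows that the Gram matrix of $F,F_a,F_s,F_{ab},F_{as}$ is a principal submatrix of the bordered matrix. These vectors are therefore independent, and there are fewer than $m$ of them. Let $e^*(t)$ be an analytic unit vector orthogonal to them at $w=0$. Then $\lambda'$ affects only the last entry $|F_{ss}|^2$ of $\Gamma_s$, adding $\lambda'^2$ to it. A large $\lambda'$ completes the step. □

## 5. The Number of Squares

Let $Q$ and $r$ be given by Lemma 5 for $n=2p$. We can now state the last condition.

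**(P3) Genericity:** $Q(L_{v_pv_p})\ne0$ at some point $(t_0,\bar w(t_0))$.

This condition is open. It is also dense among smooth, or analytic, Lagrangians having $y$ as an extremal. Indeed, it can be achieved by adding an arbitrarily small polynomial in $w-\bar w(t)$ without constant or linear terms.

**Theorem 3** (Number of Squares).

*(a) Under (P2) there is a superlinear $C^1$ representation with $2p+2$ squares.*

*(b) Under (P2), if $L$ is analytic, there is a superlinear analytic representation with $2p^2+p+1$ squares.*

*(c) Under (P1) and (P3), every superlinear representation has at least $2p+2$ squares, and every superlinear representation of class $C^r$ has at least $2p^2+p+1$ squares.*

*The representations in (a) and (b) satisfy the mesh-independent quadratic estimate (10).*

*Proof.* By Theorem 2, the superlinear representations are those that solve (11) in some tube, with $\Lambda=L+\theta$. Under (P2), a large $\theta$ makes $\Gamma$, and hence $\gamma$, positive definite near the extremal.

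(a) We use Datta's form of the Nash–Kuiper theorem [8, Theorem 1.1]. Let $\mathcal H\subset TM$ be a subbundle with a metric, and let $M'$ be a Riemannian manifold with $\dim M'>\operatorname{rank}\mathcal H$. Suppose the differential of some smooth map $M\to M'$ is injective and strictly short on $\mathcal H$. Then the differential of some $C^1$ map $M\to M'$ is isometric on $\mathcal H$.

Take for $M$ a bounded open neighborhood of the curve $(t,\bar w(t))$, on whose closure $\gamma\succ0$. Let $\mathcal H=\ker dt$, with the metric $\gamma$, and let $M'$ be the unit sphere in $\mathbb R^{n+2}$. If $\iota:\mathbb R^n\to M'$ is an immersion, the map $(t,w)\mapsto\iota(\lambda w)$ satisfies the hypothesis for small $\lambda>0$. We obtain a $C^1$ solution $u$ of (14), and $F=\sqrt\Lambda\,u$ has $n+2=2p+2$ components.

(b) The extremal is analytic. Apply Lemma 6 to $\Lambda(t,\bar w(t)+w)$, and note that $n(n+1)/2+1=2p^2+p+1$.

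(c) Apply Lemma 5 to $F(t_0,\cdot)$. Here $\Lambda_{nn}=L_{v_pv_p}$ for every $\theta$, so each of the two cases of that lemma contradicts (P3). □

The existence statements are local, and they do not address the cost of constructing $F$. The proof of Lemma 5 gives no explicit $Q$ or $r$. For nonanalytic $L$ the lower bound in (c) holds, but we have not proved that $2p^2+p+1$ smooth squares suffice.

## 6. Generalizations

By (9), a superlinear representation can exist only if $\nabla^2L\succeq0$ near the extremal. This restriction comes from allowing only constant shifts. The constant $\theta$ is the case $\Phi=\theta t$ of the modification

$$\tilde L=L+\Phi_t+\Phi_x\cdot v,\qquad\Phi=\Phi(t,x)\in C^\infty,\tag{22}$$

which leaves the extremals of (2) unchanged. Let us now allow a representation of any such $\tilde L$, and discretize $\tilde L$ in place of $L$.

**Theorem 4.** *If the modifications (22) are allowed, Theorem 3 holds with (P1) in place of (P2).*

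*Proof.* The modification changes neither $L_{vv}$ nor the second variation. It therefore preserves (P1) and (P3), which proves (c).

For small $\lambda>0$, the Lagrangian $L-\lambda|x-y(t)|^2$ still satisfies (P1). Let $S$ and $A$ be its matrices in (5), and take $\Phi=x^TS(t)x$. Along $y$,

$$\tfrac12\nabla^2\tilde L[(a,b),(a,b)]=|A'a+A''b|^2+\lambda|a|^2 .$$

Thus $\tilde L$ satisfies (P2), and it is analytic if $L$ is. Parts (a) and (b) follow. □

Mechanical Lagrangians $L=|v|^2+V(t,x)$ have constant $L_{vv}$, and so are not generic in the above sense. The number of smooth squares still grows quadratically.

**Corollary 1.** *Let $p\ge2$, and take $Q$ and $r$ from Lemma 5 with $n=p$. Let $V$ be analytic, with $V_{xx}\succ0$ along $y$ and $Q(V_{x_px_p})\ne0$ at some point of $y$. Then the least number of squares in a superlinear $C^r$ representation of $|v|^2+V$ lies between $p(p+1)/2+1$ and $(p+1)(p+2)/2$.*

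*Proof.* For the lower bound, apply Lemma 5(a) to $x\mapsto F(t_0,x,\dot y(t_0))$ at that point. For the upper bound, take $F=(v,\Psi(t,x))$, where $\Psi$ is given by Lemma 6 for $V+\theta$. □

## 7. Examples

We return to three problems of [2]. In each of them $p=1$, $y(0)=0$ and $y(1)=1$.

**Example 1** (Shortest path). Let $L=\sqrt{1+v^2}$, so that $y=t$ and $\kappa=\sqrt2$ along $y$. For the single square $F=\sqrt{L+\theta}$, the discrete solution has $H=(2+\sqrt2\,\theta)G$. The convergence factor is therefore $|1+\sqrt2\,\theta|$.

At $\theta=-0.5$ this factor is $0.293$, or $0.086$ over two steps. In the first row of [2, Table 1], two steps reduce the error from $0.00390$ to $0.00035$, a ratio of $0.09$.

The choice $\theta=-1/\sqrt2$ makes the factor zero for these boundary values, but not for nearby ones. In contrast, the two squares

$$F=(1+v^2)^{1/4}(\cos\varphi,\sin\varphi),\qquad\varphi'(v)=\frac{\sqrt{2-v^2}}{2(1+v^2)},$$

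satisfy (9) for $|v|<\sqrt2$. They give local quadratic convergence for all nearby boundary values.

**Example 2.** Let $L=v^2+16x^2$, the Lagrangian for which [2] reports the failure of a single square. Here $y=\sinh4t/\sinh4$ and $2L/\kappa=1+\tanh^24t$. By (8), a single square with $\theta=0$ has no rate smaller than $\tanh^24>0.998$. The representation $F=(v,4x)$ satisfies (9).

**Example 3** (Harmonic oscillator). Let $L=v^2-x^2$. Its Hessian is indefinite, so with a constant shift no number of squares gives a superlinear representation. The classical choice $\Phi=x^2\tan t$ in (22) gives $\tilde L=(v+x\tan t)^2$, and this single square satisfies (9) for $\tilde L$.
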